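# A SHARP THRESHOLD FOR THE ROLE OF TIME-ORDERING IN DRIFT ESTIMATION ON THE TWO-DIMENSIONAL TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A potential can be fitted to observations of a Smoluchowski equation through the likelihood or through the empirical measure, which ignores the order of the data. Pokern, Stuart, and Vanden-Eijnden related the two procedures and suggested that the order matters little for reversible diffusions. We determine how far this holds uniformly in the potential, for stationary data on the two-dimensional torus sampled at a fixed interval. The potentials are smooth and have oscillation at most $M$ in thermal units, with no bound on their derivatives. The worst-case ratio of the Fisher information rates of ordered and unordered data is of order $1/(\log 4-M)$ for $M<\log 4$, and it is infinite for $M\ge\log 4$. Among pairs of potentials that take at least $N$ unordered observations to distinguish, the least sufficient number of ordered observations is of order $N$, $N/\log N$, or $N^{2e^{-M/2}}$, according as $M$ is below, at, or above $\log 4$. On the circle there is no threshold. In every dimension $d\ge3$ the threshold lies between $\log 2$ and $\log 4$.

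**Key words.** drift estimation, reversible diffusion process, empirical measure, Fisher information, quasiconformal mapping, homogenization

**AMS subject classifications.** 62M05, 60J60, 35B27, 30C62

## 1. Introduction.

In molecular dynamics it is common to read off a free energy from the histogram of a time-series. The result is unchanged if the observations are shuffled, whereas the maximum likelihood estimator is built from successive pairs. Our aim is to find out how much the order of the observations can be worth.

Consider the Smoluchowski equation on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$,

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\tag{1.1}$$

whose invariant density is $\rho\propto e^{-V}$. A general inverse temperature $\beta$ is covered by rescaling time and replacing $V$ by $\beta V$. Pokern, Stuart, and Vanden-Eijnden [18], working on $\mathbb R^d$, observed that the log likelihood of a continuous path depends only on its occupation measure, up to boundary terms. They conjectured that time-ordering has little effect on likelihood fitting [18, section 2.2] and supported this with finely sampled simulations in one dimension.

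Suppose that the path is observed at intervals $h>0$. For a fixed smooth one-parameter model, the fraction of the information rate lost by shuffling does tend to zero with $h$; see section 2.2. We ask what can be guaranteed at a given $h$ when all that is known is $0\le V\le M$. This class contains the rough landscapes of [23] and periodic two-scale potentials like those of [15]. Its members mix uniformly fast, so an unbounded loss cannot be attributed to metastability.

A formal calculation suggests the answer. Let $\varphi$ be a normalized eigenfunction of the generator, with relaxation rate $\lambda$. Replacing $V$ by $V-\theta f$ changes this rate, to first order, by

$$\theta\int f\,\big(|\nabla\varphi|^2-\lambda\varphi^2\big)\rho\,dx.\tag{1.2}$$

Ordered data reveal $\lambda$ through autocorrelations, while the histogram responds to the $L^2$ norm of $f$. The two can therefore be comparable only if $\nabla\varphi$ is controlled in $L^4$. The eigenvalue equation is a conductivity equation with contrast $K^2=e^M$. In the plane the critical integrability exponent for such equations is $2K/(K-1)$, and this equals $4$ when $M=\log4$.

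We prove that this is the true threshold and that the gain is polynomial beyond it. For instance, if $d=2$ and $M=\log16$, there are pairs of potentials that every test based on the empirical measure needs at least $N$ observations to separate, while a single autocorrelation separates them with $O(\sqrt N)$. No pair and no test improves on this order.

The closest statistical work is that of Kessler, Schick, and Wefelmeyer [8]. They found the information bound for a Markov chain when only its invariant law is modeled, which for reversible chains is the quantity $J$ below. Estimating functions for small $h$ are studied in [21, 22]. For fixed $h$, nonparametric rates and stability estimates under smoothness assumptions are given in [7, 14]. Pemmasani [16] studies what the occupation law of a finite chain identifies. We know of no earlier comparison of ordered and unordered data that is uniform over potentials of bounded oscillation.

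The analytic tools come from the theory of composites. Milton [11] conjectured the exponent $2K/(K-1)$ on the basis of laminates. Leonetti and Nesi [9] derived the integrability from Astala's theorem [2], and sharpness for scalar conductivities was proved in [6, 3]. The link between fourth moments of the field and the sensitivity of a conductance is familiar from resistor networks [19]. We claim none of these facts. What is new is the matching pair of statistical bounds, including their form at and near the threshold.

The paper proceeds as follows.

1. In section 2 we state the results and estimate the information in the empirical measure at every sample size.
2. In section 3 we bound the information in the ordered data.
3. In section 4 we construct potentials that attain the planar bounds.
4. In section 5 we convert these estimates into sample sizes and complete the proofs.

Section 6 lists open questions, and two gradient estimates are proved in the appendix.

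## 2. Information in ordered and unordered data.

**2.1. Setup and main results.** The following assumption is in force throughout.

ASSUMPTION 1.

1. *The sampling interval $h>0$ is fixed, $M>0$, and $K=e^{M/2}$.*
2. *Potentials belong to the set $\mathcal V_M$ of $C^\infty$ functions $V:\mathbb T^d\to[0,M]$.*
3. *The data are $Y_i=X_{ih}$, $0\le i\le n$, where $X$ is the stationary solution of (1.1).*

Let $\mu_n=(n+1)^{-1}\sum_i\delta_{Y_i}$ be the empirical measure. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$, and $\|\cdot\|_p$ for Lebesgue norms. Since $e^{-M}\le\rho\le e^M$, the norms $\|\cdot\|$ and $\|\cdot\|_2$ are comparable. Put $A=-\Delta+\nabla V\cdot\nabla$ and $P_t=e^{-tA}$.

For smooth $f$, consider the family $V-\theta f$ at $\theta=0$. By Girsanov's theorem and the Markov property, the score of the data is

$$\mathcal S_n=f(Y_0)-\langle f,1\rangle+\sum_{i=0}^{n-1}s(Y_i,Y_{i+1}),\qquad s(Y_0,Y_1)=\mathbb E\Big[\frac1{\sqrt2}\int_0^h\nabla f(X_t)\cdot dW_t\,\Big|\,Y_0,Y_1\Big].$$

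Define

$$I(f)=\mathbb E\,s(Y_0,Y_1)^2,\qquad J(f)=\langle f,\tanh(hA/2)f\rangle.$$

Neither changes when a constant is added to $f$. The ordered data have Fisher information $\operatorname{Var}_\rho f+nI(f)$. The Fisher information in $\mu_n$ is $J_n(f)=\mathbb E\,(\mathbb E[\mathcal S_n|\mu_n])^2$, and Lemma 2.4 shows that $J_n/n\to J$. The worst loss caused by shuffling is thus

$$\mathcal R(M)=\sup\{I(f)/J(f):V\in\mathcal V_M,\ f\text{ smooth and nonconstant}\}.$$

THEOREM 2.1. *Let $d=2$. There is a constant $C$, depending only on $h$, such that*

$$\frac{C^{-1}}{\log4-M}\le\mathcal R(M)\le\frac{C}{\log4-M}\qquad(0<M<\log4).$$

*For $M\ge\log4$ we have $\mathcal R(M)=\infty$.*

To measure the loss beyond the threshold, take $V_0,V_1\in\mathcal V_M$ with $V_0-V_1$ nonconstant. Let $n_{\rm ord}$ be the least $n\ge1$ for which the two laws of $(Y_0,\dots,Y_n)$ are at total variation distance at least $1/2$. Equivalently, some test has error probabilities summing to at most $1/2$. Define $n_{\rm emp}\ge n_{\rm ord}$ in the same way from the laws of $\mu_n$. For $N\ge2$ set

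$$\mathcal N_M(N)=\min\{n_{\rm ord}(V_0,V_1):n_{\rm emp}(V_0,V_1)\ge N\},\qquad 
\Phi_M(N)=\begin{cases}N,&M<\log4,\\ N/\log N,&M=\log4,\\ N^{2e^{-M/2}},&M>\log4.\end{cases}$$

THEOREM 2.2. *Let $d=2$. There are $c,C>0$, depending only on $h$ and $M$, such that*

$$c\,\Phi_M(N)\le\mathcal N_M(N)\le C\,\Phi_M(N)\qquad(N\ge2).$$

THEOREM 2.3. *If $d=1$, then $\mathcal R(M)<\infty$ and $cN\le\mathcal N_M(N)\le CN$ for every $M$. If $d\ge3$, then $\mathcal R(M)$ is finite for $M<\log2$ and infinite for $M\ge\log4$, and*

$$cN^{2/r}\le\mathcal N_M(N)\le C\,\Phi_M(N)$$

*whenever $2\le r<\infty$ and $r>e^M$. The constants depend only on $d,h,M$, and $r$.*

From now on $c,C>0$ may depend on $d,h,M,r$, but never on $V,f,n$, or $N$. Those used for Theorem 2.1 are uniform over $\log2\le M\le\log4$.

**2.2. The score.** Let $k_t(x,y)$ be the symmetric kernel of $P_t$ with respect to $\rho\,dy$. We use the De Giorgi–Nash–Moser estimates in their weighted form [20]. Uniformly over $\mathcal V_M$, for some $\gamma\in(0,1)$ and all $0<t\le h$,

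$$k_t+t|\partial_tk_t|\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad k_h\ge c,\qquad\|P_tg\|_{C^\gamma}\le Ct^{-d/4-\gamma/2}\|g\|.\tag{2.1}$$

Here $|x-y|$ is the distance on the torus. Let $(\lambda_j,\varphi_j)_{j\ge0}$ be the orthonormal eigenpairs of $A$. The min–max principle, and (2.1) with $t=\min(h,1/\lambda_j)$, give

$$\lambda_j\ge cj^{2/d},\qquad\|\varphi_j\|_{C^\gamma}\le C(1+\lambda_j)^d.\tag{2.2}$$

In particular there is a uniform spectral gap, so

$$c\operatorname{Var}_\rho f\le J(f)\le\operatorname{Var}_\rho f.\tag{2.3}$$

For smooth $b$ we have $b(X_h)=P_hb(X_0)+\sqrt2\int_0^h\nabla P_{h-t}b(X_t)\cdot dW_t$. The Itô isometry, reversibility, and integration by parts then give, for smooth $a$,

$$\begin{aligned}\mathbb E[s(Y_0,Y_1)a(Y_0)b(Y_1)]&=\int_0^h\langle P_ta,\nabla f\cdot\nabla P_{h-t}b\rangle\,dt\\&=\int_0^h\big\langle f,\ (P_ta)(AP_{h-t}b)-\nabla P_ta\cdot\nabla P_{h-t}b\big\rangle\,dt.\end{aligned}\tag{2.4}$$

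Taking $b=1$ and then $a=1$ shows that

$$\mathbb E[s|Y_0]=0,\qquad\mathbb E[s|Y_1]=(f-P_hf)(Y_1).\tag{2.5}$$

Jensen's inequality gives $I(f)\le\frac h2\langle f,Af\rangle$. Since $J\le I$ by the next lemma, $I/J\to1$ as $h\to0$ for fixed $V$ and $f$, in agreement with [18].

**2.3. The empirical measure.** Our potentials will vary with the sample size, so we need a bound on $J_n$ that is uniform in $V$ and $n$.

LEMMA 2.4. *We have $J(f)\le I(f)$ and, for every $n\ge1$,*

$$\big|\sqrt{J_n(f)}-\sqrt{nJ(f)}\big|\le C\sqrt{I(f)}.$$

*Proof.* Assume $\langle f,1\rangle=0$. Write $P=P_h$ and $g=(1+P)^{-1}f$, and split

$$s=m+\xi,\qquad m(x,y)=g(y)-Pg(x).$$

The function $m$ also satisfies (2.5), so $\mathbb E[\xi|Y_0]=\mathbb E[\xi|Y_1]=0$. Moreover $\mathbb Em^2=\langle g,(1-P^2)g\rangle=J$. Hence $I=J+\mathbb E\xi^2$.

Let a subscript $i\in\{0,\dots,n-1\}$ denote evaluation at $(Y_i,Y_{i+1})$. The martingale $\sum m_i$ has $L^2$ norm $\sqrt{nJ}$. It differs from the $\mu_n$-measurable sum $\sum_{i=0}^n(g-Pg)(Y_i)$ by $Pg(Y_n)-g(Y_0)$. Since $\|g\|\le\|f\|\le C\sqrt I$ by (2.3), it remains to prove

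$$\mathbb E\Big(\mathbb E\Big[\sum_i\xi_i\,\Big|\,\mu_n\Big]\Big)^2\le C\,\mathbb E\xi^2.\tag{2.6}$$

We may take $n\ge2$. Put $w=1/k_h$ and $\psi=\xi k_h$. Then $w$ is bounded and $\mathbb E[w_j|Y_0,\dots,Y_j]=1$. The integral of $\psi$ against $\rho$ in either variable vanishes, and $\|\psi\|^2_{L^2(\rho\otimes\rho)}\le C\mathbb E\xi^2$. We have

$$(n-1)\sum_i\xi_i=\sum_{i<j}(\xi_iw_j+w_i\xi_j)-\sum_{i<j}\xi_i(w_j-1)-\sum_{i<j}(w_i-1)\xi_j.\tag{2.7}$$

The second sum on the right is a martingale in $j$, and $\sum_{i<j}\xi_i$ is a martingale too. Its second moment is therefore at most $Cn^2\mathbb E\xi^2$. The third sum has the same form for the time-reversed chain.

For the first sum, weight the law of the data by $w_iw_j$. This deletes the factors $k_h(Y_i,Y_{i+1})$ and $k_h(Y_j,Y_{j+1})$ from the density. By symmetry of $k_h$, the weighted law is invariant under reversal of the block $Y_{i+1},\dots,Y_j$. This reversal also preserves $\mu_n$. Consequently

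$$\mathbb E[\xi_iw_j|\mu_n]=\mathbb E[w_iw_j\psi(Y_i,Y_j)|\mu_n],\qquad\mathbb E[w_i\xi_j|\mu_n]=\mathbb E[w_iw_j\psi(Y_{i+1},Y_{j+1})|\mu_n].$$

The sum $U=\sum_{i<j}w_iw_j\psi(Y_{i+1},Y_{j+1})$ is a martingale in $j$. For almost every fixed $y$, the terms $w_i\psi(Y_{i+1},y)$ are martingale differences in $i$. Thus

$$\mathbb EU^2\le C\sum_j\int\mathbb E\Big(\sum_{i<j}w_i\psi(Y_{i+1},y)\Big)^2\rho(y)\,dy\le Cn^2\,\mathbb E\xi^2.$$

Time reversal gives the same bound for $\sum_{i<j}w_iw_j\psi(Y_i,Y_j)$. Conditioning (2.7) on $\mu_n$ and dividing by $n-1$ proves (2.6). ∎

## 3. Upper bounds for the ordered data.

**3.1. Reduction to products of gradients.** We first turn the idea behind (1.2) into a bound on the whole score.

LEMMA 3.1. *For a finitely supported sequence of smooth functions $g_j$ with $\|g_j\|\le1$, put*

$$v_j=\int_0^{h/2}e^{-\lambda_j(h-t)}P_tg_j\,dt,\qquad G=\sum_j|\nabla\varphi_j|\,|\nabla v_j|.$$

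*Then $\|v_j\|+\|Av_j\|\le Ce^{-\lambda_jh/2}$, and*

$$\sqrt{I(f)}\le C\|f\|_2+C\sup_{(g_j)}\int|f|\,G\,dx.\tag{3.1}$$

*Proof.* On an eigenspace of $A$ with eigenvalue $\lambda$, the map $g_j\mapsto v_j$ is multiplication by a positive number at most $e^{-\lambda_jh/2}\min(h/2,1/\lambda)$. This proves the first claim.

Let $B(a,b)=\int_0^{h/2}[(P_ta)(AP_{h-t}b)-\nabla P_ta\cdot\nabla P_{h-t}b]\,dt$. On $[h/2,h]$ use

$$(P_ta)(AP_{h-t}b)=\partial_t\big[(P_ta)(P_{h-t}b)\big]+(AP_ta)(P_{h-t}b).$$

The right side of (2.4) becomes

$$\big\langle f,\ B(a,b)+B(b,a)+bP_ha-(P_{h/2}a)(P_{h/2}b)\big\rangle.$$

Let $H$ be a finite linear combination of the $\varphi_i\otimes\varphi_j$, with norm at most $1/2$ in $L^2(\rho\otimes\rho)$. Write $H=\sum a_j\otimes\varphi_j=\sum\varphi_j\otimes b_j$, so that $\|a_j\|,\|b_j\|\le1/2$. With $g_j=a_j+b_j$, linearity gives

$$\mathbb E[sH]=\sum_j\Big\langle f,\ \varphi_j\big(\lambda_jv_j+e^{-\lambda_jh}b_j-e^{-\lambda_jh/2}P_{h/2}a_j\big)-\nabla\varphi_j\cdot\nabla v_j\Big\rangle.$$

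By (2.2), the terms without gradients contribute at most $C\|f\|_2$. Since $c\le k_h\le C$, the supremum of $\mathbb E[sH]$ over these $H$ is at least $c\sqrt{I(f)}$. ∎

**3.2. The information bounds.** The dimension enters through the next two lemmas, whose proofs are in the appendix.

LEMMA 3.2. *Let $d=2$. For every smooth $w$ and measurable $E\subset\mathbb T^2$,*

$$\int_E|\nabla w|^2dx\le C|E|^{1/K}\|Aw\|^2.$$

*The constant is uniform for $\sqrt2\le K\le2$.*

LEMMA 3.3. *Let $d\ge3$, $2\le r<\infty$, and $r>e^M$. For $0<t\le h$,*

$$\big\||\nabla\varphi_j|\,|\nabla P_tg|\big\|_{r/(r-1)}\le C(1+\lambda_j)^{d+1}t^{\gamma/2-1}\|g\|.$$

With $r$ as in Lemma 3.3, define

$$\omega(\varepsilon)=\begin{cases}\varepsilon,&d=1,\text{ or }d=2\text{ and }K<2,\\ \varepsilon\sqrt{\log(1/\varepsilon)},&d=2,\ K=2,\\ \varepsilon^{2/K},&d=2,\ K>2,\\ \varepsilon^{2/r},&d\ge3.\end{cases}$$

THEOREM 3.4. *For every smooth $f$,*

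$$I(f)\le\begin{cases}C\|f\|_2^2,&d=1,\\ C(2-K)^{-1}\|f\|_2^2,&d=2,\ K<2,\\ C\|f\|_r^2,&d\ge3.\end{cases}\tag{3.2}$$

*For every $d$ and $M$, if $\|f\|_\infty\le2M$ and $\|f\|_2\le\varepsilon\le1/2$, then $\sqrt{I(f)}\le C\omega(\varepsilon)$.*

*Proof.* We estimate the integral in (3.1). If $d=1$, then $(\rho w')'=-\rho Aw$ and $w'$ has a zero. Hence $\|w'\|_\infty\le C\|Aw\|$, and $G\le C\sum_j\lambda_je^{-\lambda_jh/2}\le C$.

If $d\ge3$, integrate Lemma 3.3 in $t$ and sum in $j$ to obtain $\|G\|_{r/(r-1)}\le C$. Then use Hölder's inequality and $\|f\|_r\le\|f\|_\infty^{1-2/r}\|f\|_2^{2/r}$.

If $d=2$, Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\int_EG\,dx\le C|E|^{1/K}\sum_j\lambda_je^{-\lambda_jh/2}\le C|E|^{1/K}.$$

The decreasing rearrangement of $G$ therefore satisfies $G^*(t)\le Ct^{1/K-1}$. Separating a set of measure $t_0$ on which $G$ is largest, we find

$$\int|f|G\,dx\le C\|f\|_\infty t_0^{1/K}+C\|f\|_2\Big(\int_{t_0}^1t^{2/K-2}dt\Big)^{1/2}.$$

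For $K<2$ take $t_0=0$, when the last integral equals $K/(2-K)$. For $K\ge2$ take $t_0=\varepsilon^2$. ∎

## 4. Potentials for which time-ordering matters.

**4.1. Setup.** Let $d\ge2$. The only feature of the ordered data that we use is the autocorrelation

$$\Gamma(V)=\mathbb E[q(Y_0)q(Y_1)],\qquad q(x)=\cos2\pi x_1.$$

THEOREM 4.1. *Let $d\ge2$, $K\ge\sqrt2$, and $L>0$, and put $Z=\int_0^Le^{(2/K-1)\tau}d\tau$. There are $V_0,V_1\in\mathcal V_M$ such that*

$$\|V_0-V_1\|_2^2\le e^{-L}Z,\qquad|\Gamma(V_0)-\Gamma(V_1)|\ge c\,e^{-L/K}Z-C(e^{-L}Z)^{1/2}.\tag{4.1}$$

*The constants are independent of $L$ and uniform for $\sqrt2\le K\le2$.*

We work with the conductivity $\sigma=Ke^{-V}\in[1/K,K]$. The construction is a continuous form of the laminates of [11, 6], perturbed at every level.

We need the following properties of H-convergence for symmetric matrix fields with eigenvalues in $[1/K,K]$; see [12] and [1, Chapter 1]. We apply them to periodic extensions on $(-1,2)^d$.

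- If $\sigma_n$ H-converges to $\Sigma$, $u_n\rightharpoonup u$ in $H^1$, and $\operatorname{div}(\sigma_n\nabla u_n)$ is bounded in $L^2$, then $\sigma_n\nabla u_n\rightharpoonup\Sigma\nabla u$.
- H-convergence is compact, metrizable, and local, and it is implied by almost everywhere convergence.
- Finer and finer layers of two constant diagonal matrices, normal to the $k$th axis, H-converge to a diagonal matrix. Its $k$th entry is the weighted harmonic mean, and its other entries are the weighted arithmetic means.

Let $\Sigma,\tilde\Sigma$ be constant diagonal matrices and $m,\tilde m,D$ numbers. Call $(\Sigma,\tilde\Sigma,m,\tilde m,D)$ *attainable* if there are functions $\sigma_n,\tilde\sigma_n:\mathbb T^d\to[1/K,K]$ with H-limits $\Sigma,\tilde\Sigma$ such that $\sigma_n$, $\tilde\sigma_n$, and $(\sigma_n-\tilde\sigma_n)^2$ converge weak-$*$ to $m$, $\tilde m$, and $D$.

Every pair of constant conductivities gives an attainable state. By metrizability and diagonal selection, limits of attainable states are attainable, and the sequences may be taken smooth after mollification. Layering two attainable states also gives an attainable state. Indeed, paste the defining sequences along layers of fixed width, use locality, let the width tend to zero, and select a diagonal sequence. The numbers $m,\tilde m,D$ are averaged arithmetically in this operation.

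LEMMA 4.2. *Let smooth $\sigma_n:\mathbb T^d\to[1/K,K]$ have a constant diagonal H-limit $\Sigma$ and a constant weak-$*$ limit $m$. Then*

$$\Gamma(\log(K/\sigma_n))\to\tfrac12\exp(-4\pi^2h\Sigma_{11}/m).$$

*Proof.* Let $A_n$ be the corresponding operators and $\nu_n$ the spectral measures of $q$. The autocorrelation is $\int e^{-h\lambda}\nu_n(d\lambda)$. For $z>0$, the function $u_n=(z+A_n)^{-1}q$ solves

$$-\operatorname{div}(\sigma_n\nabla u_n)=\sigma_n(q-zu_n)$$

and is bounded in $H^1$. Any subsequential limit, weak in $H^1$ and strong in $L^2$, solves $-\operatorname{div}(\Sigma\nabla u)=m(q-zu)$. Thus $u=q/(z+\lambda_*)$ with $\lambda_*=4\pi^2\Sigma_{11}/m$. The Stieltjes transforms and total masses of $\nu_n$ therefore converge to those of $\frac12\delta_{\lambda_*}$, so $\nu_n$ converges weakly to this measure. ∎

**4.2. The construction.** We now prove Theorem 4.1.

*Proof.* Put $\eta(\tau)=e^{-(1-1/K)\tau}$. Since $K^2\ge2$, we have $(1+\eta)/K\in[1/K,K]$. Start from the constant pair $(1,1)$ and divide $[0,L]$ into steps of length $\varepsilon$. At the step beginning at $\tau$, perform two operations.

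1. Layer the current state, normal to the first axis, with a fraction $\varepsilon/2$ of the constant pair $(K,K)$.
2. Layer the result, normal to the second axis, with a fraction $\varepsilon/2$ of the pair $(1/K,(1+\eta(\tau))/K)$.

Write $\kappa=\tilde\Sigma_{11}$. Up to $O(\varepsilon^2)$, the first operation adds $\frac\varepsilon2(\kappa-\kappa^2/K)$ to $\kappa$, and the second adds $\frac\varepsilon2((1+\eta)/K-\kappa)$. Together they replace $D$ by $(1-\varepsilon/2)^2D+\varepsilon\eta^2/(2K^2)$.

Let $\varepsilon\to0$ along a subsequence on which the final states converge. By convergence of Euler's method, we obtain an attainable state whose entries $\kappa$ and $D$ are the values at $\tau=L$ of the solution of

$$2K\kappa'=1+\eta-\kappa^2,\qquad D'=\frac{\eta^2}{2K^2}-D,\qquad\kappa(0)=1,\quad D(0)=0.\tag{4.2}$$

The entry $\Sigma_{11}$ obeys the first equation with $\eta=0$, so $\Sigma_{11}=1$. The second equation gives $D(L)=e^{-L}Z/(2K^2)$.

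Set $y=\kappa-1$, so that $2Ky'=\eta-(2+y)y$. Then $y\ge0$, and integration gives $2\int_0^Ly\le\int_0^L\eta\le K/(K-1)$. By variation of constants,

$$y(L)\ge\frac{e^{-1/(4(K-1))}}{2K}\int_0^Le^{-(L-\tau)/K}\eta(\tau)\,d\tau\ge\frac{e^{-L/K}Z}{4K}.$$

The Cauchy–Schwarz inequality gives $|m-\tilde m|\le\sqrt{D(L)}$. Hence

$$\frac{\tilde\Sigma_{11}}{\tilde m}-\frac{\Sigma_{11}}m\ge\frac{y(L)}K-K^2\sqrt{D(L)}.$$

Both ratios lie in $[K^{-2},K^2]$, where the derivative of $t\mapsto e^{-4\pi^2ht}$ is bounded away from zero.

Take $V_0=\log(K/\sigma_n)$ and $V_1=\log(K/\tilde\sigma_n)$ from smooth sequences attaining this state. For large $n$, Lemma 4.2 gives the second inequality in (4.1). The first follows from $|V_0-V_1|\le K|\sigma_n-\tilde\sigma_n|$ and $K^2D(L)=e^{-L}Z/2$. ∎

## 5. Comparison of the two approaches.

**5.1. Sample sizes.** Let $V_0,V_1\in\mathcal V_M$ have nonconstant difference. Let $f$ be $V_0-V_1$ minus its Lebesgue mean, and put $\delta=\|f\|_2$. Note that $\|f\|_\infty\le2M$ and $\delta\le\|V_0-V_1\|_2\le M$.

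LEMMA 5.1. *The following bounds hold.*

1. $c\delta^{-2}\le n_{\rm emp}\le C\delta^{-2}$.
2. $n_{\rm ord}\ge c\,\omega(\varepsilon)^{-2}$ *whenever $\delta\le\varepsilon\le1/2$.*
3. $n_{\rm ord}\le C|\Gamma(V_0)-\Gamma(V_1)|^{-2}$.
4. $|\Gamma(V_0)-\Gamma(V_1)|\le C\delta\sqrt{\mathcal R(M)}$.

*Proof.* The potentials $V_\theta=(1-\theta)V_0+\theta V_1$ lie in $\mathcal V_M$ and equal $V_0-\theta f$ up to constants. For a statistic $T$ with $|T|\le1$ we have $\partial_\theta\mathbb E_\theta T=\mathbb E_\theta[T\mathcal S_n]$. Hence

$$|\mathbb E_1T-\mathbb E_0T|\le\int_0^1\big(\operatorname{Var}_{\rho_\theta}f+nI_\theta(f)\big)^{1/2}d\theta.\tag{5.1}$$

Indicator functions $T$ and Theorem 3.4 give statement 2. The choice $T=q(Y_0)q(Y_1)$, with (2.3) and $\mathcal R\ge1$, gives statement 4.

If $T$ is a function of $\mu_n$, the integrand in (5.1) may be replaced by $\sqrt{J_n(f)}$ computed at $V_\theta$. By Lemma 2.4 and Theorem 3.4, for $\delta\le1/2$ the laws of $\mu_n$ are within total variation distance

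$$C\sqrt n\,\delta+C\omega(\delta).$$

The second term is at most $1/4$ for small $\delta$, which gives $n_{\rm emp}\ge c\delta^{-2}$. For the remaining $\delta$ this bound follows from $n_{\rm emp}\ge1$.

The expectations of $\int f\,d\mu_n$ under the two potentials differ by $\int_0^1\operatorname{Var}_{\rho_\theta}f\,d\theta\ge c\delta^2$. Its variances are at most $C\delta^2/n$ by the spectral gap. Chebyshev's inequality completes statement 1. The same argument applied to $n^{-1}\sum_iq(Y_i)q(Y_{i+1})$, whose variance is at most $C/n$, proves statement 3. ∎

**5.2. Proofs of the main results.**

*Proof of Theorems 2.1–2.3.* We begin with $\mathcal R$, which is nondecreasing and at least $1$. Its upper bounds follow from (2.3) and (3.2) applied to centered $f$. When $d\ge3$ and $M<\log2$, we take $r=2$.

For the lower bounds let $d\ge2$ and $\sqrt2\le K<2$. Combine (4.1) with statement 4 of Lemma 5.1, which is trivial if $V_0-V_1$ is constant, and divide by $(e^{-L}Z)^{1/2}$. Since $\mathcal R\ge1$, this gives

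$$\mathcal R(M)\ge c\,e^{-(2/K-1)L}Z.$$

As $L\to\infty$ the right side tends to $cK/(2-K)$. Now $2-K$ is comparable to $\log4-M$, so the estimate of Theorem 2.1 holds for $\log2\le M<\log4$. Monotonicity extends it to smaller $M$. Monotonicity also gives $\mathcal R(M)=\infty$ for all $M\ge\log4$ and $d\ge2$.

We turn to $\mathcal N_M$. If $n_{\rm emp}\ge N$, then $\delta\le CN^{-1/2}$ by statement 1. For large $N$, statement 2 gives

$$\mathcal N_M(N)\ge c\,\omega(CN^{-1/2})^{-2}.$$

These are the asserted lower bounds. For bounded $N$ they follow from $\mathcal N_M\ge1$.

Next take $V_0=0$ and $V_1=c_0N^{-1/2}(1+q)$ with $c_0$ small. Statement 1 gives $N\le n_{\rm emp}\le CN$, so $\mathcal N_M(N)\le CN$ in all cases. It remains to treat $d\ge2$, $K\ge2$, and large $N$. We use the pair from Theorem 4.1 and a large fixed constant $C_0$.

If $K>2$, choose $L=\log N+C_0$. Then $Z$ is bounded above and below, and statement 1 gives $n_{\rm emp}\ge ce^L\ge N$. The first term in the autocorrelation bound (4.1) dominates the second, so statement 3 gives $n_{\rm ord}\le Ce^{2L/K}\le CN^{2/K}$.

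If $K=2$, then $Z=L$. Choose $L=\log N+\log\log N+C_0$, so that $n_{\rm emp}\ge ce^L/L\ge N$. The autocorrelations differ by at least $(cL-C\sqrt L)e^{-L/2}$. Hence $n_{\rm ord}\le Ce^L/L^2\le CN/\log N$. ∎

## 6. Conclusions and future work.

For periodic planar potentials observed at a fixed interval, the empirical measure retains a guaranteed fraction of the information rate exactly when the bound on the oscillation is below $\log4$ thermal units. Above that value the order of the data can save a power of the sample size. The largest possible saving is attained, up to constants, by one autocorrelation.

Several questions are not settled here.

- For $d\ge3$ we locate the threshold only within $[\log2,\log4]$. The upper value would be exact if (7.3) below held with $p=4$ for all $M<\log4$.
- The threshold and exponents do not depend on $h$, but our constants do. We have not treated $h\to0$ jointly with $N\to\infty$, or confining potentials on $\mathbb R^d$.
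- The examples oscillate on many fine scales. It would be useful to know the largest loss when a smallest length scale is prescribed.

## 7. Appendix.

**7.1. The planar gradient estimate.** We use Astala's area distortion theorem [2] in the form given by Eremenko and Hamilton [5]. Let $\mathbb D$ be the unit disc. If $\chi$ is a $K$-quasiconformal map of the plane, conformal outside $\overline{\mathbb D}$, with $\chi(z)=z+o(1)$ at infinity, then

$$|\chi(E)|\le K\pi^{1-1/K}|E|^{1/K}\qquad(E\subset\mathbb D\text{ measurable}).\tag{7.1}$$

*Proof of Lemma 3.2.* Extend $\sigma=Ke^{-V}$ periodically. We first show that if $u\in H^1(B)$ solves $\operatorname{div}(\sigma\nabla u)=0$ in a disc $B$, then

$$\int_E|\nabla u|^2\le C\Big(\frac{|E|}{|B|}\Big)^{1/K}\int_B|\nabla u|^2\qquad(E\subset\tfrac12B).\tag{7.2}$$

This step follows [9]. Rescale so that $B=\mathbb D$, and define $v$ by $(\partial_2v,-\partial_1v)=\sigma\nabla u$. The map $\Psi=u+iv$ has Jacobian $\sigma|\nabla u|^2$ and satisfies

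$$\Psi_{\bar z}=\frac{1-\sigma}{1+\sigma}\,\overline{\Psi_z},\qquad\Big|\frac{1-\sigma}{1+\sigma}\Big|\le\frac{K-1}{K+1}.$$

By Stoilow factorization [4], $\Psi=F\circ\chi$, with $\chi$ as in (7.1) and $F$ holomorphic on $\chi(\mathbb D)$. The maps $\chi$ form a compact family of homeomorphisms when $K$ is bounded. Hence $\chi(\frac12\mathbb D)$ stays a distance at least $c$ from $\partial\chi(\mathbb D)$. The mean value inequality for $|F'|^2$ gives

$$\int_E\sigma|\nabla u|^2=\int_{\chi(E)}|F'|^2\le C|\chi(E)|\int_{\chi(\mathbb D)}|F'|^2=C|\chi(E)|\int_{\mathbb D}\sigma|\nabla u|^2.$$

Together with (7.1), this proves (7.2).

To allow a right-hand side without losing the exponent, we compare $w$ with solutions of the homogeneous equation on every dyadic scale, in the manner of Campanato. Extend $w$ periodically and regard $E$ as a subset of $[0,1]^2$. For a dyadic subsquare $Q$ of side $\ell=2^{-k}$, let $B_Q$ be the concentric disc of radius $2\ell$. Let $w_Q$ solve $\operatorname{div}(\sigma\nabla w_Q)=0$ in $B_Q$ with boundary values $w$. Testing with $w-w_Q$ and using the Poincaré inequality gives

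$$\int_{B_Q}|\nabla(w-w_Q)|^2\le C\ell^2\int_{B_Q}|Aw|^2.$$

Put $e_k=\sum_Q\mathbf 1_Q\nabla w_Q$, summed over squares of side $2^{-k}$. The discs of one generation have bounded overlap, so $e_k\to\nabla w$ in $L^2([0,1]^2)$.

If $Q'$ is the parent of $Q$, then $Q\subset\frac12B_Q$ and $B_Q\subset B_{Q'}$. Apply (7.2) to $w_Q-w_{Q'}$ on $B_Q$ and sum over $Q$:

$$\int_E|e_k-e_{k-1}|^2\le C\sum_Q\Big(\frac{|E|}{\ell^2}\Big)^{1/K}\ell^2\int_{B_{Q'}}|Aw|^2\le C\ell^{2-2/K}|E|^{1/K}\|Aw\|^2.$$

The spectral gap gives $\|\nabla w\|\le C\|Aw\|$, so (7.2) also yields $\int_E|e_0|^2\le C|E|^{1/K}\|Aw\|^2$. Since $\sum_k2^{-k(1-1/K)}<\infty$, the triangle inequality in $L^2(E)$ completes the proof. Every constant is uniform for $\sqrt2\le K\le2$. ∎

**7.2. The gradient estimate in higher dimensions.** We use the inequality of Nazarov and Volberg [13] in its vector-valued form [17]. For $2\le p<\infty$ and smooth compactly supported vector fields $F,G$ on $\mathbb R^d$,

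$$2\int_0^\infty\!\!\int_{\mathbb R^d}|\nabla e^{t\Delta}F|\,|\nabla e^{t\Delta}G|\,dx\,dt\le(p-1)\|F\|_p\|G\|_{p/(p-1)},$$

where matrices carry the Hilbert–Schmidt norm. Let $\Pi$ be the orthogonal projection onto gradient fields. The Fourier transform shows that

$$\int\Pi F\cdot G\,dx=2\int_0^\infty\!\!\int\sum_{i,j}(\partial_ie^{t\Delta}F_j)(\partial_je^{t\Delta}G_i)\,dx\,dt.$$

Hence $\Pi$ has norm at most $p-1$ on $L^p$.

*Proof of Lemma 3.3.* Put $p=2r/(r-1)\in(2,4]$. The condition $r>e^M$ says that $(p-1)\tanh(M/2)<1$. We begin with Meyers' perturbation argument [10]. Let $\sigma$ be a constant multiple of $e^{-V}$ with $|\sigma-1|\le\tanh(M/2)$, extended periodically. If $u\in C_c^\infty(\mathbb R^d)$ and $\operatorname{div}(\sigma\nabla u)=\operatorname{div}F$ with $F\in L^2$, then $\nabla u=\Pi(F-(\sigma-1)\nabla u)$. Absorbing the last term gives $\|\nabla u\|_{p_1}\le C\|F\|_{p_1}$ for $2\le p_1\le p$.

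We claim that, for smooth $w$ and concentric balls $B_\ell\subset B_{2\ell}$ in $\mathbb R^d$,

$$\Big(\frac1{|B_\ell|}\int_{B_\ell}|\nabla w|^p\Big)^{1/p}\le\frac C\ell\sup_{B_{2\ell}}\big(|w|+\ell^2|Aw|\big).\tag{7.3}$$

Rescale so that $\ell=1$ and the supremum is at most $1$. Caccioppoli's inequality bounds $\nabla w$ in $L^2(B_{3/2})$. Suppose that $\nabla w$ is bounded in $L^{p_0}(B_R)$, with $1<R\le3/2$ and $p_0\ge2$. Let $\zeta$ be a cutoff supported in $B_R$. Then

$$\operatorname{div}(\sigma\nabla(\zeta w))=\operatorname{div}(\sigma w\nabla\zeta)+H,\qquad H=\sigma\nabla\zeta\cdot\nabla w-\zeta\sigma Aw.$$

The function $H$ is supported in $B_R$, has integral zero, and is bounded in $L^{p_0}$. Thus $\nabla\Delta^{-1}H$ is bounded in $L^2\cap L^{p_1}$ whenever $0\le1/p_0-1/p_1<1/d$. This follows from Young's inequality near $B_R$ and from the decay $O(|x|^{-d})$ at infinity. If also $p_1\le p$, the preceding estimate bounds $\nabla w$ in $L^{p_1}$ on any smaller ball. Finitely many steps prove (7.3).

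Now take $\ell=\sqrt t$ and center the balls at $x$. For $w=\varphi_j-\varphi_j(x)$, (2.2) bounds the right side of (7.3) by $C(1+\lambda_j)^{d+1}\ell^{\gamma-1}$. For $w=P_tg$, (2.1) bounds it by $C\ell^{-1}g^\sharp(x)$, where

$$g^\sharp(x)=\int_{\mathbb T^d}t^{-d/2}e^{-|x-y|^2/(Ct)}|g(y)|\,dy.$$

By the Cauchy–Schwarz inequality, the average of $(|\nabla\varphi_j||\nabla P_tg|)^{p/2}$ over $B_\ell(x)$ is at most

$$\big[C(1+\lambda_j)^{d+1}\ell^{\gamma-2}g^\sharp(x)\big]^{p/2}.$$

Integrate over $x\in\mathbb T^d$. Since $1<p/2=r/(r-1)\le2$, Young's inequality gives $\|g^\sharp\|_{p/2}\le C\|g\|$, and the lemma follows. ∎
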